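# Sharp residual rates and growth thresholds for the S-mapping iteration when only finite subsystems are assumed solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kangtunyakarn's S-mapping iteration finds a common solution of generalized equilibrium problems, variational inequalities and infinitely many fixed point problems for strict pseudo-contractions, provided that one exists. We determine how far this hypothesis can be weakened when the weights of the S-mapping are bounded away from zero. We assume that every finite subsystem is solvable and that all the fixed point sets meet one ball. For every growth bound on the solutions of the finite subsystems, and in every dimension, we find the order of the worst-case weighted residual after $n$ steps. The upper bound holds for a standard choice of controls, and the lower bound for all controls. In finite dimension the residual always tends to zero in mean. In infinite dimension there are two exact growth thresholds. Beyond the first, a residual can stay bounded away from zero. Beyond the second, the iteration can converge strongly to a point fixed by none of the mappings.

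**Keywords:** S-mapping, strict pseudo-contraction, generalized equilibrium problem, finite intersection property, lower bound

## 1 Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $T:C\to C$, with fixed point set $F(T)$, is a *$\kappa$-strict pseudo-contraction* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2\qquad\forall x,y\in C.$$

For $i=1,\dots,N$, let $A_i:C\to H$ be $\eta_i$-inverse strongly monotone. Let $F_i:C\times C\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. The generalized equilibrium problem and the variational inequality have the solution sets
$$EP(F_i,A_i)=\{z\in C:F_i(z,y)+\langle A_iz,y-z\rangle\ge0\ \ \forall y\in C\},\qquad VI(C,A_i)=EP(0,A_i).$$

Fix $\lambda_i,r_i\in(0,2\eta_i)$. Put $G_i=P_C(I-\lambda_iA_i)$, and let $J_ix$ be the point $v\in C$ with
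$$F_i(v,y)+\langle A_ix,y-v\rangle+r_i^{-1}\langle y-v,v-x\rangle\ge0\qquad\forall y\in C.$$
The *K-mapping* $B$ is given by $Bx=z_N$, where $z_0=x$ and $z_i=(1-\vartheta_i)z_{i-1}+\vartheta_iG_iz_{i-1}$. Here $\vartheta_i\in(0,1)$ for $i<N$, and $\vartheta_N\in(0,1]$.

Let $T_1,T_2,\dots$ be $\kappa$-strict pseudo-contractions of $C$, and let $\alpha_1^k,\alpha_2^k,\alpha_3^k\in(\kappa,1)$ have sum one. **We always take $\kappa>0$**, so that $0<\kappa<1/3$. Nonexpansive mappings are covered whenever the weights are bounded away from zero. The *S-mapping* is $S_n=U_{n,1}$, where
$$U_{n,n+1}=I,\qquad U_{n,k}=\alpha_1^kT_kU_{n,k+1}+\alpha_2^kU_{n,k+1}+\alpha_3^kI.$$

Kangtunyakarn [1] introduced this mapping for infinite families. For $u,x_1\in C$, he studied the iteration
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\Big(a_nS_nx_n+b_nBx_n+c_n\sum_{i=1}^N\delta_iJ_ix_n\Big).\tag{1.1}$$
All coefficients are positive, and $\alpha_n+\beta_n+\gamma_n=a_n+b_n+c_n=\sum_i\delta_i=1$. We call the controls *admissible* if

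* $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
* $0<\liminf\beta_n\le\limsup\beta_n<1$;
* $a_n,b_n,c_n$ have limits in $(0,1)$.

They are *standard* if $\alpha_n=2/(n+2)$ and $\beta_n/(1-\alpha_n),a_n,b_n,c_n$ are constant. Write
$$K_0=\bigcap_{i=1}^N\big(EP(F_i,A_i)\cap VI(C,A_i)\big),\quad K_k=F(T_k),\quad \mathfrak F_m=\bigcap_{k=0}^mK_k,\quad \mathfrak F=\bigcap_{k=0}^\infty K_k.$$
The main theorem of [1] says that $x_n\to P_{\mathfrak F}u$ for admissible controls, provided that $\mathfrak F\ne\emptyset$.

A common fixed point is also assumed in Bruck's lemma on infinite averages [2], in the convergence theorem for W-mappings of Shimoji and Takahashi [3], and in recent work on infinite string-averaging [4]. The closest quantitative work is by Sulaver [5]. It proves a weighted descent inequality for W-mappings, rates under an error bound, and sharp rates for coordinate projections, again for solvable systems. Rates for finitely many sets under error bounds appear in [6], and projection methods for inconsistent problems are surveyed in [7].

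An infinite system can be unsolvable even though all its finite subsystems are solvable. Since each step of (1.1) involves only a finite subsystem, the following question arises.

**Question.** What survives if $\mathfrak F\ne\emptyset$ is replaced by $\mathfrak F_m\neq\emptyset$ for every $m$?

A *profile* is a nondecreasing sequence $R=(R_m)_{m\ge0}$ of positive numbers. The data *have profile $R$* if
$$\operatorname{dist}(u,K_k)\le R_0\quad(k\ge0),\qquad \operatorname{dist}(u,\mathfrak F_m)\le R_m\quad(m\ge0).\tag{1.2}$$
By weak compactness, $\mathfrak F\neq\emptyset$ exactly when the data have a bounded profile. Put $w_0=1$ and $w_k=\prod_{j=1}^k(1-\alpha_3^j)$, and define the residual
$$E(x)=\sum_{k\ge1}w_k\|x-T_kx\|^2+\sum_{i=1}^N\big(\|x-G_ix\|^2+\|x-J_ix\|^2\big).$$

Theorem 3.1 gives the order of the worst-case value of $E(x_n)$ for every profile and every dimension, when $x_1=u$ and the controls are standard. It also shows that no other controls give a better order. For $R_m=w_m^{-\sigma}$ the orders are as follows, with constants depending on the dimension and the fixed parameters.

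| Space | Worst-case order of $E(x_n)$ |
|---|---|
| $\dim H=d<\infty$ | $n^{-1/(1+2\sigma+\dots+(2\sigma)^{d-1})}$ |
| $\dim H=\infty$, $0\le\sigma<1/2$ | $n^{-(1-2\sigma)}$ |
| $\dim H=\infty$, $\sigma=1/2$ | $1/\log n$ |
| $\dim H=\infty$, $\sigma>1/2$ | $1$ |

Theorems 3.2 and 3.3 give two exact thresholds in infinite dimension, for admissible controls.

* The residual tends to zero in mean for all data with profile $R$ if and only if $\sum_m1/(w_mR_m^2)=\infty$.
* Boundedness of $\{x_n\}$ implies solvability for all such data if and only if $\liminf w_mR_m=0$.

In finite dimension both conclusions hold for every profile. To our knowledge, these rates and thresholds are new. The lower bounds concern the iteration (1.1), not arbitrary algorithms.

## 2 Preliminaries

We write $X\lesssim Y$ for $X\le MY$. The positive constants $M$ and $\nu$ may change from line to line. They depend only on $\kappa$, the $\vartheta_i$, the $\delta_i$ and the controls. Further dependence is shown by a subscript.

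Put
$$q_k=1-\alpha_3^k,\qquad t_k=\alpha_1^k/q_k,\qquad V_k=(1-t_k)I+t_kT_k,\qquad\theta=\sqrt{1-\kappa}.$$
Then $U_{n,k}=(1-q_k)I+q_kV_kU_{n,k+1}$. Since $1-t_k=\alpha_2^k/q_k>\kappa/(1-\kappa)$, we have
$$2\kappa<q_k<\theta^2,\qquad \kappa<t_k<1-\kappa-\kappa^2,\qquad \sum_{k>m}w_k\le\frac{w_m}\kappa,\qquad\sum_{k\le m}\frac1{w_k}\le\frac1{\kappa w_m}.\tag{2.1}$$

**Lemma 2.1** [1, 8, 9].

1. *The mappings $G_i$ and $J_i$ are well defined and nonexpansive, with $F(G_i)=VI(C,A_i)$ and $F(J_i)=EP(F_i,A_i)$.*
2. *If $T:C\to C$ is a $\kappa$-strict pseudo-contraction, then $F(T)$ is closed and convex, and $I-T$ is demiclosed at zero and $\frac{1-\kappa}2$-inverse strongly monotone. Moreover, $(1-t)I+tT$ is nonexpansive for $0\le t\le1-\kappa$.*

In particular, $I-T_k$ is $3$-Lipschitz, and $V_k$, $S_n$ and $B$ are nonexpansive. Comparing the recursions for $S_n$ and $S_{n-1}$ gives
$$\|S_nx-S_{n-1}x\|\le w_n\|x-T_nx\|.\tag{2.2}$$

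In the rest of this section the data have profile $R$. For $p\in H$, set
$$D_k(p)=\operatorname{dist}(p,K_k),\qquad\Phi(p)=\sum_{k\ge0}w_kD_k(p)^2,\qquad \Psi(n)=\min_{p\in H}\Big(\Phi(p)+\frac{\|p-u\|^2}n\Big).$$
Projecting the minimizer onto $K_0$ moves it by at most $\Psi(n)^{1/2}$. Hence
$$\text{some }p\in K_0\text{ satisfies }\ \Phi(p)+\|p-u\|^2/n\lesssim\Psi(n).\tag{2.3}$$
We also put
$$\Phi_x(p)=\sum_{k\ge1}w_kD_k(p)\min\{D_k(p),\,R_0+\|x-u\|\}\le\Phi(p).$$

The next lemma extends the descent estimates of [1, Lemma 2.12] and [5, Theorem 3.1] to a reference point that need not be a fixed point.

**Lemma 2.2.** *For $x\in C$, $p\in H$ and $n\ge1$,*
$$\|S_nx-p\|^2\le\|x-p\|^2-\nu\sum_{k=1}^nw_k\|x-T_kx\|^2+M\Phi_x(p).$$

*Proof.* Let $y_k=U_{n,k}x$ and $g_k=(I-T_k)y_{k+1}$. Inverse strong monotonicity, applied to $y_{k+1}$ and $P_{K_k}p$, gives
$$\langle g_k,y_{k+1}-p\rangle\ge\tfrac{1-\kappa}2\|g_k\|^2-\|g_k\|D_k(p).$$
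By (2.1),
$$\|V_ky_{k+1}-p\|^2\le\|y_{k+1}-p\|^2-\kappa^3\|g_k\|^2+2\|g_k\|D_k(p).$$
Insert this into the identity
$$\|y_k-p\|^2=(1-q_k)\|x-p\|^2+q_k\|V_ky_{k+1}-p\|^2-q_k(1-q_k)\|V_ky_{k+1}-x\|^2$$
and iterate from $y_{n+1}=x$. We obtain
$$\|S_nx-p\|^2-\|x-p\|^2\le\sum_{k=1}^nw_k\Big(2\|g_k\|D_k(p)-\kappa^3\|g_k\|^2-\kappa\|V_ky_{k+1}-x\|^2\Big).$$

We bound the positive term in two ways. First,
$$2\|g_k\|D_k(p)\le\tfrac12\kappa^3\|g_k\|^2+2\kappa^{-3}D_k(p)^2.$$
Second, $\|V_ky-u\|\le\|y-u\|+2R_0$, so backward induction gives $\|y_k-u\|\le\|x-u\|+2R_0/\kappa$. Hence
$$\|g_k\|\le3D_k(y_{k+1})\lesssim R_0+\|x-u\|.$$
For each $k$ we use the better of the two bounds. The lemma now follows from
$$\|x-T_kx\|\le\|g_k\|+3\|y_{k+1}-x\|\le4\|g_k\|+3\|V_ky_{k+1}-x\|.\qquad\square$$

For admissible controls, write (1.1) as $x_{n+1}=\alpha_nu+(1-\alpha_n)Q_nx_n$. The mapping $Q_n$ is a convex combination of $I,S_n,B,J_1,\dots,J_N$ whose coefficients are bounded away from zero. In particular, it is nonexpansive. Let $E_n$ denote $E$ with its first sum restricted to $k\le n$.

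**Lemma 2.3.** *For admissible controls, $x\in C$ and $p\in K_0$,*
$$\|Q_nx-p\|^2\le\|x-p\|^2-\nu E_n(x)+M\Phi_x(p).$$

*Proof.* Put $Y=\|x-p\|^2-\|Bx-p\|^2\ge0$. Expand the squared norm of the convex combination, keeping only the cross terms that involve $I$. Lemma 2.2 gives
$$\|Q_nx-p\|^2\le\|x-p\|^2+M\Phi_x(p)-\nu\Big(\sum_{k=1}^nw_k\|x-T_kx\|^2+\sum_i\|x-J_ix\|^2+Y+\|x-Bx\|^2\Big).$$

The points $z_i$ defining $Bx$ satisfy
$$\|z_i-p\|^2\le\|z_{i-1}-p\|^2-\frac{1-\vartheta_i}{\vartheta_i}\|z_i-z_{i-1}\|^2.$$
Thus $\|z_i-z_{i-1}\|^2\lesssim Y$ for $i<N$. The triangle inequality then gives $\|z_N-z_{N-1}\|^2\lesssim Y+\|x-Bx\|^2$. Since
$$\|x-G_ix\|\le2\|x-z_{i-1}\|+\|z_i-z_{i-1}\|/\vartheta_i,$$
we conclude that $\sum_i\|x-G_ix\|^2\lesssim Y+\|x-Bx\|^2$. $\square$

We now define the rates. For finite $d$, let
$$\Theta_d(n)=\inf_{0=m_0\le m_1\le\dots\le m_{d-1}}\max\Big\{w_{m_1}R_{m_0}^2,\ \dots,\ w_{m_{d-1}}R_{m_{d-2}}^2,\ \frac{R_{m_{d-1}}^2}n\Big\},\tag{2.4}$$
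so that $\Theta_1(n)=R_0^2/n$. Let $m(n)$ be the least $m$ with $w_m\le1/(2n)$, and put
$$\Theta_\infty(n)=\Big(\sum_{m=0}^{m(n)}\frac1{w_mR_m^2}\Big)^{-1}.\tag{2.5}$$

**Lemma 2.4.** *In every Hilbert space, $\Psi(n)\lesssim\Theta_\infty(n)$.*

*Proof.* Translate so that $u=0$. For $m\le m(n)$, put $p_m=P_{\mathfrak F_m}0$ and $\pi_m=\Theta_\infty(n)/(w_mR_m^2)$. Put $\pi_m=0$ for larger $m$. Then
$$\sum\pi_m=1,\qquad\sum\pi_m^2w_mR_m^2=\Theta_\infty(n).$$

Let $p=\sum\pi_mp_m$. We have $D_k(p_m)=0$ for $k\le m$, and $D_k(p_m)\le2R_m$ for all $k$. By convexity,
$$\sqrt{w_k}\,D_k(p)\le2\sum_{m<k}\theta^{k-m}\pi_m\sqrt{w_m}\,R_m.$$
Young's convolution inequality gives $\Phi(p)\lesssim\Theta_\infty(n)$. By Cauchy–Schwarz, (2.1) and $w_{m(n)}>\kappa/n$,
$$\|p\|^2\le\Theta_\infty(n)\sum_{m\le m(n)}w_m^{-1}\lesssim n\,\Theta_\infty(n).\qquad\square$$

The finite-dimensional bound rests on a rank argument. If $\Psi(n)$ were too large, its optimality condition would produce $d+1$ independent vectors.

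**Lemma 2.5.** *If $\dim H=d<\infty$, then $\Psi(n)\lesssim_d\Theta_d(n)$.*

*Proof.* Assume $u=0$ and $\Psi:=\Psi(n)>0$. Take $0=m_0\le\dots\le m_{d-1}$, and let $\eta$ be the corresponding maximum in (2.4). Choose $m_d\ge m_{d-1}$ with $w_{m_d}R_{m_{d-1}}^2\le\eta$. It suffices to bound
$$\varepsilon=\big(2\eta/(\kappa\Psi)\big)^{1/2}$$
from below in terms of $d$. We may therefore assume $\varepsilon\le1/2$.

Let $x$ be the minimizer defining $\Psi$. Put $h_k=w_k(P_{K_k}x-x)$ and $\xi_k=\langle h_k,P_{K_k}x\rangle$. The optimality condition is $\sum_kh_k=x/n$. Together with the projection inequality and (1.2), it gives
$$\sum_k\xi_k=\Psi,\qquad\langle h_k,y\rangle\ge\xi_k\quad(y\in K_k),\qquad\xi_k\le R_0\|h_k\|.\tag{2.6}$$

Let $\tau_m=\|x\|/n+\sum_{k>m}\|h_k\|$. Then $\|\sum_{k\le m}h_k\|\le\tau_m$. By Cauchy–Schwarz, $\tau_m^2\le(1/n+w_m/\kappa)\Psi$. Consequently
$$\tau_{m_i}R_{m_{i-1}}\le\varepsilon\Psi\qquad(1\le i\le d).\tag{2.7}$$

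Put $\xi_k'=\xi_k$ for $k\le m_1$, and $\xi_k'=\min\{\xi_k,0\}$ for $k>m_1$. For $1\le i\le d$, let $Z_i=\sum_{k\le m_i}\xi_k'$. By (2.6) and (2.7),
$$Z_1\ge\dots\ge Z_d\ge\Psi-R_0\tau_{m_1}\ge\Psi/2.$$
For $1\le i,j\le d$, define
$$f_i=Z_i^{-1}\sum_{k\le m_i}h_k,\qquad p_j=P_{\mathfrak F_{m_j}}0,\qquad\zeta_{kj}=\langle h_k,p_j\rangle-\xi_k'.$$
We have $\zeta_{kj}\ge0$ for $k\le m_j$. Hence
$$\langle f_i,p_j\rangle=1+Z_i^{-1}\sum_{k\le m_i}\zeta_{kj}$$
is nondecreasing in $i$ for $i\le j$. With $\omega_j=\langle f_j,p_j\rangle$, this gives
$$1\le\langle f_i,p_j\rangle\le\omega_j\qquad(1\le i\le j\le d).\tag{2.8}$$

We need one more pair $f_0,p_0$. Let $P=\{k\le m_1:\xi_k>0\}$, which is nonempty because $Z_1>0$. By (2.8) with $i=1$,
$$\sum_{k\in P}\sum_{j=1}^d\frac{\zeta_{kj}}{\omega_j}\le dZ_1\le d\sum_{k\in P}\xi_k.$$
So some $k\in P$ satisfies $\sum_j\zeta_{kj}/\omega_j\le d\xi_k$. For this $k$, put $f_0=h_k/\xi_k$, $p_0=f_0/\|f_0\|^2$ and $\omega_0=1$. Then
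$$\langle f_0,p_0\rangle=1,\qquad\|p_0\|\le R_0,\qquad0\le\langle f_0,p_j\rangle=1+\zeta_{kj}/\xi_k\le(d+1)\omega_j\quad(j\ge1).$$

Consider the matrix $\big(\langle f_i,p_j\rangle/\omega_j\big)_{0\le i,j\le d}$. Its diagonal entries equal $1$, and its entries above the diagonal lie in $[0,d+1]$. For $i>j$ we have $\|p_j\|\le R_{m_{i-1}}$. By (2.7), the entries below the diagonal therefore have modulus at most $2\varepsilon$.

The determinant vanishes because $\dim H=d$. Every permutation other than the identity uses an entry below the diagonal, so
$$1\le(d+1)!\,(d+1)^d\cdot2\varepsilon.\qquad\square$$

All our examples come from one construction. It is modelled on a series electrical network, and the sum in (2.5) plays the role of the resistance in Nash-Williams' recurrence test [10].

**Definition 2.6.** Let $l\in\mathbb N\cup\{\infty\}$. Choose $l$ orthonormal vectors $e_i$, numbers $s_i>0$ and indices $1\le k_1<k_2<\cdots$. Put $v_i(x)=\langle x,e_i\rangle/s_i$ and $v_0\equiv1$. The associated *ladder* consists of the following data:

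* $C=H$, $u=0$, and all bifunctions $F_i$ and operators $A_i$ are zero;
* $T_{k_i}$ is the projection onto the hyperplane $\{v_i=v_{i-1}\}$;
* every other $T_k$ is the identity.

Define $\mu_i$ by $1/\mu_i=1/s_{i-1}^2+1/s_i^2$, where $1/s_0^2=0$. The projection $T_{k_i}$ adds $\mu_i(v_{i-1}-v_i)/s_i^2$ to $v_i$ and subtracts $\mu_i(v_{i-1}-v_i)/s_{i-1}^2$ from $v_{i-1}$. Thus it replaces both by a weighted mean. In particular, it preserves the coordinatewise order and the set $\Omega=\{x:0\le v_i(x)\le1\ \forall i\}$. Moreover,
$$\|x-T_{k_i}x\|^2=\mu_i\big(v_{i-1}(x)-v_i(x)\big)^2,\qquad\operatorname{dist}(0,\mathfrak F_m)^2=\sum_{k_i\le m}s_i^2.\tag{2.9}$$
The first hyperplane is at distance $s_1$ from $0$, and the others contain $0$. For any controls, $x_{n+1}$ is a convex combination of $0$, $x_n$ and $S_nx_n$.

**Lemma 2.7.** *Consider a ladder with $l<\infty$, any controls and $x_1=0$. If $nw_{k_l}\mu_l/s_l^2\le1/2$, then*
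$$E(x_n)\ge\frac14\Big(\sum_{i=1}^l\frac1{w_{k_i}\mu_i}\Big)^{-1}.$$

*Proof.* All iterates and intermediate points lie in $\Omega$. Among the $V_k$, only $V_{k_l}$ changes $v_l$, and on $\Omega$ it does so by at most $\mu_l/s_l^2$. The recursion for $S_j$ multiplies this change by $w_{k_l}$. Hence $v_l(x_n)\le nw_{k_l}\mu_l/s_l^2\le1/2$.

The differences $v_{i-1}(x_n)-v_i(x_n)$ therefore sum to at least $1/2$. Now apply (2.9) and Cauchy–Schwarz. $\square$

**Lemma 2.8.** *Let $\dim H=\infty$ and $l\in\mathbb N\cup\{\infty\}$, and suppose that $\Lambda=\sum_{0\le m<l}1/(w_mR_m^2)<\infty$. Then there is a ladder of length $l$ with $k_i=i$ and profile $R$ such that $\sum_i1/(w_i\mu_i)\le M_\kappa\Lambda$.*

*Proof.* Set
$$s_i^{-2}=(1-\theta)^{-1}\sum_{j=i}^l\theta^{i-j}R_{j-1}^{-2}.$$
Since $w_j/w_i\le\theta^{2(j-i)}$ for $j\ge i$, changing the order of summation gives
$$\sum_i\frac1{w_is_i^2}\le\frac1{(1-\theta)^2}\sum_{j=1}^l\frac1{w_jR_{j-1}^2}\le\frac{\Lambda}{2\kappa(1-\theta)^2}.$$
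In particular, each $s_i$ is positive. Since $w_i>2\kappa w_{i-1}$, the required bound follows.

For $i\le m\le l$ we have $s_i^2\le(1-\theta)\theta^{m-i}R_{m-1}^2$. Thus $\sum_{i\le m}s_i^2\le R_{m-1}^2$, and (1.2) holds by (2.9). $\square$

## 3 Main results

**Theorem 3.1.** *Fix $\kappa>0$, weights as in Section 1 and a profile $R$. Let $d=\dim H\in\mathbb N\cup\{\infty\}$.*

1. *For standard controls, $x_1=u$ and all data with profile $R$,*
$$E(x_n)\lesssim_d\Theta_d(n)\qquad(n\ge1).$$
2. *For every $n$ there are data with profile $R$ such that, for $x_1=u$ and all controls,*
$$E(x_n)\ge c\,\Theta_d(n),$$
*where $c>0$ depends only on $\kappa$ and $d$. In these data, finitely many $T_k$ are projections onto hyperplanes, the others are the identity, and $\mathfrak F\ne\emptyset$.*

*Proof.* We prove the upper bound in Steps 1 and 2, and the lower bound in Steps 3 and 4.

**Step 1.** We estimate $\|x_n-Q_nx_n\|$. Fix $n$ and $p\in K_0$, and put
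$$L=\Phi(p)+\|p-u\|^2/n,\qquad\rho=\sqrt{nL}.$$
Lemma 2.3 and induction give $\|x_j-p\|^2\le\|u-p\|^2+Mj\Phi(p)$. Hence $\|x_j-p\|$, $\|Q_jx_j-p\|$ and $\|Q_jx_j-u\|$ are all $\lesssim\rho$ for $j\le n$.

For $2\le j\le n$, (2.2) gives
$$\|Q_jx_{j-1}-Q_{j-1}x_{j-1}\|\le3w_j\big(D_j(p)+\|x_{j-1}-p\|\big)\lesssim\sqrt{w_j}\,\rho.$$
Following the argument of Sabach and Shtern [11], put $\Delta_j=\|x_{j+1}-x_j\|$ and use
$$x_{j+1}-x_j=(\alpha_j-\alpha_{j-1})(u-Q_{j-1}x_{j-1})+(1-\alpha_j)(Q_jx_j-Q_{j-1}x_{j-1}).$$
Since $\alpha_j=2/(j+2)$ and $j^2\sqrt{w_j}\lesssim1$, we get
$$(j+1)(j+2)\Delta_j\le j(j+1)\Delta_{j-1}+M\rho.$$
Also $\Delta_1\lesssim\rho$. Summing gives $\Delta_n\lesssim\rho/n$, and therefore
$$\|x_n-Q_nx_n\|\le\Delta_n+\alpha_n\|u-Q_nx_n\|\lesssim\rho/n.$$

**Step 2.** We estimate the residual. By Step 1,
$$\big|\,\|x_n-p\|^2-\|Q_nx_n-p\|^2\big|\lesssim\rho^2/n=L.$$
Lemma 2.3 now gives $E_n(x_n)\lesssim L$. The remaining terms satisfy
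$$E(x_n)-E_n(x_n)\le18\sum_{k>n}w_k\big(D_k(p)^2+\|x_n-p\|^2\big)\lesssim L+nw_nL\lesssim L.$$
By (2.3), $E(x_n)\lesssim\Psi(n)$. Lemmas 2.4 and 2.5 prove part 1.

**Step 3.** Let $d=\infty$. Take the ladder of Lemma 2.8 with $l=m(n)$. Since $nw_l\le1/2$ and $\mu_l\le s_l^2$, Lemma 2.7 applies and proves part 2.

**Step 4.** Let $d<\infty$ and $\varepsilon=\Theta_d(n)/2$. By (2.4), $0<\varepsilon<R_0^2$. Put $m_0=0$, and for $i\ge1$ let $m_i$ be the least $m$ with $w_mR_{m_{i-1}}^2\le\varepsilon$.

Then $m_1\ge1$ and $(m_i)$ is nondecreasing. It is constant from the first repeated term on. Minimality and (2.4) give
$$2\kappa\varepsilon<w_{m_i}R_{m_{i-1}}^2\le\varepsilon\quad(i\ge1),\qquad R_{m_{d-1}}^2\ge2n\varepsilon.\tag{3.1}$$

Let $l\le d$ be the least positive integer with $m_{l-1}=m_{d-1}$. Then $m_0<\dots<m_{l-1}$. Take the ladder with
$$k_1=m_1,\qquad k_{i+1}=m_i+1\quad(1\le i<l),\qquad s_i=R_{m_{i-1}}/\sqrt d.$$
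It has profile $R$ by (2.9), because $k_i\ge m_{i-1}$ and $s_1\le R_0$.

We have $\mu_1=s_1^2$ and $s_i^2/2\le\mu_{i+1}\le s_i^2$. Thus (3.1) gives, for all $i\le l$,
$$2\kappa^2\varepsilon/d\le w_{k_i}\mu_i\le\varepsilon/d.$$
In particular, $nw_{k_l}\mu_l/s_l^2\le n\varepsilon/R_{m_{d-1}}^2\le1/2$. Lemma 2.7 yields $E(x_n)\ge\kappa^2\varepsilon/(2d^2)$. $\square$

**Theorem 3.2.** *Let the data have profile $R$, let the controls be admissible, and let $x_1\in C$.*

1. *If $\dim H<\infty$ or $\sum_m1/(w_mR_m^2)=\infty$, then $\frac1n\sum_{j=1}^nE(x_j)\to0$. If, in addition, the controls are standard and $x_1=u$, then $E(x_n)\to0$.*
2. *If $\dim H<\infty$ or $\liminf w_mR_m=0$, then $\{x_n\}$ is bounded if and only if $\mathfrak F\neq\emptyset$.*

*Proof.* For $p\in K_0$, Lemma 2.3 gives
$$\|x_{j+1}-p\|^2\le\|x_j-p\|^2+\alpha_j\|u-p\|^2-\nu E_j(x_j)+M\Phi_{x_j}(p).$$
Hence $\|x_j-p\|^2=O(j)$, and so $E(x_j)-E_j(x_j)=O(jw_j)\to0$. Summing the inequality and using $\alpha_j\to0$, we obtain
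$$\limsup_n\frac1n\sum_{j=1}^nE(x_j)\lesssim\sup_j\Phi_{x_j}(p)\le\Phi(p).\tag{3.2}$$

For finite $d$, choosing $m_1,\dots,m_{d-1}$ successively in (2.4), and then letting $n$ grow, shows that $\Theta_d(n)\to0$. If the series diverges, then $\Theta_\infty(n)\to0$. In either case $\inf_{K_0}\Phi=0$, by (2.3) and Lemmas 2.4 and 2.5. Part 1 follows from (3.2) and from the bound $E(x_n)\lesssim\Psi(n)$ in Step 2 above.

For part 2, if $p\in\mathfrak F$, then $\|x_n-p\|\le\max\{\|x_1-p\|,\|u-p\|\}$ for all $n$. Conversely, suppose that $\{x_n\}$ is bounded. For $p=P_{\mathfrak F_m}u$ we have $D_k(p)=0$ when $k\le m$, and $D_k(p)\le2R_m$ otherwise. Therefore
$$\sup_j\Phi_{x_j}(p)\lesssim w_mR_m\big(R_0+\sup_j\|x_j-u\|\big).$$
Under either hypothesis, the left side of (3.2) is thus zero. So $E(x_j)\to0$ along a subsequence. By demiclosedness, a weak cluster point of this subsequence lies in $\mathfrak F$. $\square$

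In infinite dimension, neither growth condition can be weakened.

**Theorem 3.3.** *Let $\dim H=\infty$. Fix $\kappa>0$, weights as in Section 1 and a profile $R$. In each case below there are data with profile $R$, in which $C=H$, $F_i=0$, $A_i=0$ and every $T_k$ is the projection onto a hyperplane, having the stated property.*

1. *If $\sum_m1/(w_mR_m^2)<\infty$, then $\inf_n\|x_n-T_1x_n\|>0$ for $x_1=u$ and all controls.*
2. *If $\liminf w_mR_m>0$, then $x_n\to u$ strongly for every $x_1$ and all admissible controls, although $\mathfrak F=\emptyset$ and $T_ku\ne u$ for every $k$.*

*Proof.* **Step 1.** We construct a stationary sequence. Consider an infinite ladder with $k_i=i$ and $\sum_k1/(w_k\mu_k)<\infty$. The coordinate formulas for $T_k$ and $V_k$ make sense on all real sequences $(v_1,v_2,\dots)$, with the convention $v_0=1$. Put
$$\varrho_k=\frac1{w_k}\Big(\frac1{t_k\mu_k}-\frac1{s_k^2}\Big)>0,\qquad\chi=\Big(\sum_k\varrho_k\Big)^{-1}>0,\qquad v_k^*=\chi\sum_{j>k}\varrho_j.$$
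Note that $v_0^*=1$.

Let $y^{(1)}=v^*$. Let $y^{(k+1)}$ be $v^*$ with its $k$th coordinate lowered by $\chi/(w_ks_k^2)$. These sequences are nonnegative, because $\varrho_{k+1}\ge1/(w_{k+1}s_k^2)$.

In $y^{(k+1)}$, coordinate $k-1$ exceeds coordinate $k$ by $\chi/(w_kt_k\mu_k)$. So $V_k$ restores coordinate $k$ to $v_k^*$ and lowers coordinate $k-1$ by $\chi/(w_ks_{k-1}^2)$. Since $q_k/w_k=1/w_{k-1}$,
$$y^{(k)}=(1-q_k)v^*+q_kV_ky^{(k+1)}\qquad(k\ge1).\tag{3.3}$$

**Step 2.** For part 1, use the ladder of Lemma 2.8 with $l=\infty$. We claim that $v(x_n)\le v^*$ coordinatewise and that $v_i(x_n)=0$ for $i\ge n$. This holds for $x_1=0$.

If it holds for $n$, then $v(x_n)\le y^{(n+1)}$. Order preservation and (3.3) give $v(U_{n,k}x_n)\le y^{(k)}$ for $k=n,\dots,1$. Thus $v(S_nx_n)\le v^*$. Also, $S_n$ changes no coordinate beyond the $n$th. The claim for $n+1$ follows by convexity.

Consequently, for all $n$,
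$$\|x_n-T_1x_n\|\ge s_1(1-v_1^*)=s_1\chi\varrho_1>0.$$

**Step 3.** For part 2, take $s_k=s/w_k$, with $s>0$ to be chosen. Then $1/(w_k\mu_k)=O(w_k)$, so Step 1 applies. The sequence $v^*$ does not depend on $s$, and $v_k^*=O(w_k)$.

We shift the ladder by $v^*$. Let $K_k'$ be the hyperplane of those $x\in H$ for which the sequence $(v_i(x)+v_i^*)_{i\ge1}$ satisfies the $k$th equation of the ladder. Let $T_k'$ be the projection onto $K_k'$, so that
$$v(T_k'x)+v^*=T_k(v(x)+v^*).$$
We use the family $\{T_k'\}$ with $u=0$, and mark the associated mappings with primes. We have
$$0<\operatorname{dist}(0,K_k')=\sqrt{\mu_k}\,(v_{k-1}^*-v_k^*)\le s\,v_{k-1}^*/w_k,$$
and $v_{k-1}^*/w_k$ is bounded.

The point $\sum_{k\le m}s_k(1-v_k^*)e_k$ lies in $K_1'\cap\dots\cap K_m'$ and has norm at most $s/(\kappa w_m)$. Since $\inf_mw_mR_m>0$, the data have profile $R$ for small $s$. A point of all the $K_k'$ would have coordinates $s_k(1-v_k^*)\to\infty$, so $\mathfrak F=\emptyset$.

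Put $z_1=0$ and $z_{k+1}=-(\chi/s)e_k$, so that $v(z_k)+v^*=y^{(k)}$. Equation (3.3) becomes $z_k=q_kV_k'z_{k+1}$. Comparing this with the recursion for $S_n'0$ gives
$$\|S_n'0\|\le w_n\|z_{n+1}\|=w_n\chi/s.$$
Hence
$$\|x_{n+1}\|\le(1-\alpha_n)\|x_n\|+w_n\chi/s.$$
Since $\sum\alpha_n=\infty$ and $\sum w_n<\infty$, it follows that $x_n\to0$. $\square$

## 4 Applications

We keep the standing assumption $\kappa>0$. The first application justifies the table in Section 1.

**Theorem 4.1.** *Let $R_m=w_m^{-\sigma}$ with $\sigma\ge0$. For standard controls and $x_1=u$, the supremum of $E(x_n)$ over data with profile $R$ has the order given in that table as $n\to\infty$. No choice of controls gives a smaller order.*

*Proof.* By Theorem 3.1, it suffices to evaluate $\Theta_d(n)$. Let $g_0=0$ and $g_i=1+2\sigma g_{i-1}$.

If the maximum in (2.4) equals $\varepsilon$, induction gives $w_{m_i}\le\varepsilon^{g_i}$ and $1/n\le\varepsilon^{g_d}$. Hence $\Theta_d(n)\ge n^{-1/g_d}$.

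Conversely, put $\varepsilon=n^{-1/g_d}$ and let $m_i$ be least with $w_{m_i}\le\varepsilon^{g_i}$. Then $w_{m_i}>2\kappa\varepsilon^{g_i}$, so the maximum in (2.4) is at most $(2\kappa)^{-2\sigma}\varepsilon$.

Finally, by (2.1), $\sum_{m\le m(n)}w_m^{2\sigma-1}$ has order $n^{1-2\sigma}$, $\log n$ or $1$, according as $\sigma<1/2$, $\sigma=1/2$ or $\sigma>1/2$. $\square$

In the last two results $F_i=0$ and $A_i=0$, so that $K_0=C$. The next theorem identifies the profiles for which the fixed point identity of [1, Lemma 2.12] remains valid.

**Theorem 4.2.** *For every family $\{T_k\}$ with profile $R$, the limit $Sx=\lim_nS_nx$ exists for all $x\in C$. The identity $F(S)=\bigcap_kF(T_k)$ holds for all such families in $H$ if and only if $\dim H<\infty$ or $\liminf w_mR_m=0$.*

*Proof.* The limit exists by (2.2), since $\|x-T_nx\|\le3(R_0+\|x-u\|)$. Common fixed points clearly belong to $F(S)$. If $Sx=x$, Lemma 2.2 gives
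$$\sum_kw_k\|x-T_kx\|^2\lesssim\inf_p\Phi_x(p).$$
Under either hypothesis this infimum is zero, as in the proof of Theorem 3.2. If both hypotheses fail, the family in Theorem 3.3(2) has $S0=0$ and no common fixed point. $\square$

For commuting mappings, the finite subsystems are automatically solvable.

**Theorem 4.3.** *Suppose that the $T_k$ commute and that each has a fixed point within distance $R_0>0$ of $u$. For standard controls and $x_1=u$,*
$$E(x_n)\lesssim R_0^2\,\frac{\log(2n)}n,$$
*whether or not the family has a common fixed point.*

*Proof.* Suppose that $\mathfrak F_{m-1}\neq\emptyset$. This set is closed, convex and invariant under $V_m$. Take $z\in K_m$ with $\|z-u\|\le R_0$, and let $p$ and $p'$ be the projections of $z$ and $u$ onto $\mathfrak F_{m-1}$.

We use a classical nearest point argument. Since $\|V_mp-z\|\le\|p-z\|$, we have $V_mp=p$, and so $p\in\mathfrak F_m$. The inequality $\langle p-z,p-p'\rangle\le0$ gives
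$$\|p-u\|^2-\|p'-u\|^2\le2\langle z-u,p-p'\rangle-\|p-p'\|^2\le R_0^2.$$

By induction, the data have profile $R_m=R_0\sqrt{m+1}$. The bound $E(x_n)\lesssim\Psi(n)$ and Lemma 2.4 now give
$$E(x_n)\lesssim w_{m(n)}R_{m(n)}^2\lesssim R_0^2\log(2n)/n.\qquad\square$$
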